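\documentclass[a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\mean}{\mathbb{E}}
\DeclareMathOperator{\Cov}{\mathbb{C}ov}
\DeclareMathOperator{\Cor}{\mathbb{C}or}
\newcommand{\LandauO}{\mathcal{O}}
\newcommand{\Fre}{\mathrm{D}}
\newcommand{\data}{\eta^\delta}
\newcommand{\post}{{\pi^\delta}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Perturbation expansions of posterior moments]{A short proof of the perturbation expansions of posterior moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the second-order expansions of D\"olz and Ebert for the posterior mean, correlation, and covariance in Bayesian inverse problems on Banach spaces.
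Conditioning changes a mean by a covariance with the likelihood, and covariances ignore constants. It therefore suffices to linearize the likelihood and to know the normalization constant to leading order.
The argument yields the coefficients and the error bound together, under a growth condition which we show to be necessary.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
Suppose that the unknown of an inverse problem is a small random perturbation $x_\xi=x_0+\xi$ of a known element $x_0$ of a Banach space. Given a likelihood $\Theta$, the posterior mean of a prediction $R$ is the quotient
\begin{equation}\label{eq:bayes}
\mean_\post[R(x_\xi)]=\frac{\mean[R(x_\xi)\Theta(x_\xi)]}{\mean[\Theta(x_\xi)]}
\end{equation}
of two prior means, cf.\ \cite{Stu2010}. D\"olz and Ebert \cite[Theorem~3.2]{DE2025} expand this mean, as well as the posterior correlation and covariance, up to an error of order $\mean[\|\xi\|^3]$. Their formulas require only derivatives at $x_0$ and the first two moments of $\xi$, so they can be evaluated without sampling.

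The formula for the mean is the prior mean of the Taylor polynomial of $R$ plus a single covariance. Our aim is a proof in which this structure is visible from the start.

\subsection{Expansions of the Bayes quotient}
The proof in \cite{DE2025} applies the product and quotient rules to $R\Theta/\mean[\Theta]$ and collects the terms which survive averaging.
In finite dimensions, related expansions appeared earlier in connection with \emph{iterated filtering}. Ionides, Bhadra, Atchad\'e, and King \cite[Theorem~1]{IBAK2011} treat shrinking centered priors with compact support. Their result already shows that a linearized likelihood is sufficient for test functions which vanish at the reference point. Doucet, Jacob, and Rubenthaler \cite[Lemma~2]{DJR2015} obtain the expansion of the mean, with an error of fourth order, for shrinking Gaussian priors. Both works expand numerator and denominator of \eqref{eq:bayes} and then divide.

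\subsection{The covariance identity}
Reweighting a distribution changes a mean by a covariance with the normalized weight. In population genetics this is the \emph{Robertson--Price identity} \cite{Pri1970,Rob1966}, and its connection to Bayesian updating is well known, see, e.g., \cite{Fra2025}. Linearizing the weight inside the covariance is the usual way to derive the \emph{selection gradient} approximation of a mean trait, see \cite{IPN1991} or, for a recent account, \cite[Section~5]{Van2026}. We borrow both ideas.

\subsection{Contributions}
We apply the covariance identity to the Taylor polynomial of the prediction and split the result such that every error term has degree exactly three in $\xi$. This has the following consequences.
\begin{enumerate}
\item The main theorem of \cite{DE2025}, including its error bound, follows from two algebraic identities, Taylor's theorem, and H\"older's inequality. The prior need not be centered and needs only three moments.
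\item The same identities give the fourth-order bound of \cite[Corollary~3.3]{DE2025} without computing any further derivative.
\item The measurement operator needs one derivative less than in \cite{DE2025} and no global bound. For the prediction, one growth condition replaces the finiteness of its $C^3$-norm, and this condition cannot be weakened.
\end{enumerate}

\subsection{Outline}
Section~\ref{sec:setting} fixes the notation, and Section~\ref{sec:main} contains the proof. The examples in Section~\ref{sec:examples} concern the sharpness of the result and are not needed for the proof. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:setting}

\subsection{Bayesian inverse problems}
Let $X$ be a Banach space, $Z$ a Hilbert space, $Q\colon X\to\mathbb{R}^K$ the \emph{measurement operator}, and $R\colon X\to Z$ the \emph{prediction function}. We fix data $\data\in\mathbb{R}^K$ and a symmetric positive definite noise covariance $\Sigma$. With $\langle u,v\rangle_\Sigma=u^\intercal\Sigma^{-1}v$, the \emph{likelihood} is
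\[
\Theta(x)=\exp\big(-\tfrac12\|\data-Q(x)\|_\Sigma^2\big)\in(0,1].
\]
The parameter is $x_\xi=x_0+\xi$, where $x_0\in X$ is fixed and $\xi$ is a strongly measurable $X$-valued random variable on a probability space $(\Omega,\mathcal{A},\pi)$. As in \cite{DE2025}, we often write arguments as subscripts, such as $R_{x_0}=R(x_0)$.

\subsection{Stochastic moments}
The prior mean $\mean$ is the Bochner integral with respect to $\pi$, and the posterior mean $\mean_\post$ is given by \eqref{eq:bayes}. For random variables $U,V$ with values in Hilbert spaces we set
\[
\Cor[U,V]=\mean[U\otimes V],\qquad
\Cov[U,V]=\mean[U\otimes V]-\mean[U]\otimes\mean[V].
\]
Here $\otimes$ is the Hilbertian tensor product, which is the ordinary product if $V$ is scalar. We omit the second argument if $U=V$, and define $\Cor_\post$ and $\Cov_\post$ likewise with $\mean_\post$. Covariances are bilinear and do not change when a constant is added to either argument.

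The notation $a\lesssim b$ means $a\le Cb$. Here and below, constants may depend on $x_0,Q,R,\data,\Sigma$, but not on $\xi$. For $\tau=\|\xi\|_{L^p_\pi(\Omega;X)}$, we write $\LandauO(\tau^k)$ for a quantity whose norm is at most $C\tau^k$ whenever $\tau\le\tau_0$, with constants $C,\tau_0>0$.
H\"older's inequality gives $\mean[\|\xi\|^k]\le\tau^k$ for $1\le k\le p$. Hence, if $\|U\|\lesssim\|\xi\|^i$ and $\|V\|\lesssim\|\xi\|^j$ with $i,j\ge1$ and $i+j\le p$, then
\begin{equation}\label{eq:holder}
\Cov[U,V]=\LandauO(\tau^{i+j}).
\end{equation}

\subsection{Taylor remainders in Banach spaces}
For a Banach space $W$, let $C^k(X;W)$ denote the $k$ times continuously Fr\'echet differentiable maps, with no boundedness implied. We write $\Fre^j_{x_0}f[h]$ for the $j$-th derivative at $x_0$ applied to $(h,\dots,h)$. Taylor's theorem states that, for $f\in C^k(X;W)$,
\[
\bigg\|f(x_0+h)-\sum_{j=0}^{k-1}\frac1{j!}\Fre^j_{x_0}f[h]\bigg\|\le C\|h\|^k
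\]
for all $h$ in some ball around $0$. A growth bound makes such an estimate global.

\begin{lemma}\label{lem:global}
Let $\rho>0$ and let $r\colon X\to W$ satisfy $\|r(h)\|\le C\|h\|^k$ for $\|h\|<\rho$ and $\|r(h)\|\le C(1+\|h\|^k)$ for all $h$. Then $\|r(h)\|\le C(1+\rho^{-k})\|h\|^k$ for all $h$.
\end{lemma}
\begin{proof}
For $\|h\|\ge\rho$ we have $1\le\rho^{-k}\|h\|^k$.
\end{proof}

\section{Posterior moments from the covariance identity}\label{sec:main}

\subsection{Perturbation model}
From now on, all derivatives are evaluated in the direction $\xi$, which we suppress. We introduce the scalar random variables
\[
w=\frac{\Theta_{x_\xi}}{\Theta_{x_0}},\qquad
\ell=\frac{\Fre_{x_0}\Theta}{\Theta_{x_0}}=\langle\data-Q_{x_0},\Fre_{x_0}Q\rangle_\Sigma .
\]
Thus $0<w\le1/\Theta_{x_0}$, the linearization of $w$ is $1+\ell$, and $\mean_\post[U]=\mean[Uw]/\mean[w]$. The only global bound we assume is
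\begin{equation}\label{eq:growth}
\Theta(x)\|R(x)\|^2\lesssim1+\|x\|^3\qquad\text{for all }x\in X.
\end{equation}

\begin{remark}\label{rem:convention}
In \cite[Section~2.3]{DE2025}, maps of class $C^3$ are understood to have finite $C^3$-norm. Since $\Theta\le1$, the hypotheses of \cite[Theorem~3.2]{DE2025} therefore imply \eqref{eq:growth}. The condition also holds for every Lipschitz map $R$, including the identity, to which that theorem is applied in \cite[Section~4]{DE2025}. Without any global bound the expansions are false, see Section~\ref{sec:examples}.
\end{remark}

\subsection{Expansions for mean, correlation, and covariance}
By Remark~\ref{rem:convention}, the following statement contains \cite[Theorem~3.2]{DE2025}.

\begin{theorem}\label{th:main}
Let $Q\in C^2(X;\mathbb{R}^K)$ and $R\in C^3(X;Z)$ satisfy \eqref{eq:growth}. For $\xi\in L^3_\pi(\Omega;X)$ and $\tau=\|\xi\|_{L^3_\pi(\Omega;X)}$ we have
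\begin{subequations}\label{eq:main}
\begin{align}
\mean_\post[R_{x_\xi}]
&=R_{x_0}+\mean[\Fre_{x_0}R]+\tfrac12\mean[\Fre_{x_0}^2R]+\Cov[\Fre_{x_0}R,\ell]+\LandauO(\tau^3),\label{eq:mean}\\
\Cor_\post[R_{x_\xi}]
&=R_{x_0}\otimes R_{x_0}+\mean[\Fre_{x_0}R]\otimes R_{x_0}+R_{x_0}\otimes\mean[\Fre_{x_0}R]\label{eq:cor}\\
&\quad+\tfrac12\big(\mean[\Fre_{x_0}^2R]\otimes R_{x_0}+R_{x_0}\otimes\mean[\Fre_{x_0}^2R]\big)+\Cor[\Fre_{x_0}R]\nonumber\\
&\quad+\Cov[\Fre_{x_0}R\otimes R_{x_0}+R_{x_0}\otimes\Fre_{x_0}R,\ell]+\LandauO(\tau^3),\nonumber\\
\Cov_\post[R_{x_\xi}]
&=\Cov[\Fre_{x_0}R]+\LandauO(\tau^3).\label{eq:cov}
\end{align}
\end{subequations}
\end{theorem}

\begin{proof}
Let $F$ be $R$ or $R\otimes R$, and let $P=F_{x_0}+\Fre_{x_0}F+\frac12\Fre_{x_0}^2F$. Then
\begin{equation}\label{eq:bounds}
|w-1|\lesssim\|\xi\|,\qquad
|w-1-\ell|\lesssim\|\xi\|^2,\qquad
\|(F_{x_\xi}-P)w\|\lesssim\|\xi\|^3.
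\end{equation}
Indeed, Taylor's theorem gives these bounds where $\|\xi\|$ is small. Lemma~\ref{lem:global} extends them to all values of $\xi$, since $w$ is bounded and $\|F_{x_\xi}\|w\le(1+\|R_{x_\xi}\|^2)w\lesssim1+\|\xi\|^3$.

From $\mean[Pw]=\mean[P]\mean[w]+\Cov[P,w]$ we get
\begin{equation}\label{eq:price}
\mean_\post[F_{x_\xi}]=\mean[P]+\frac{\Cov[P,w]+\mean[(F_{x_\xi}-P)w]}{\mean[w]},
\end{equation}
and, since covariances ignore constants,
\begin{equation}\label{eq:split}
\Cov[P,w]=\Cov[\Fre_{x_0}F,\ell]+\Cov[\Fre_{x_0}F,w-1-\ell]+\tfrac12\Cov[\Fre_{x_0}^2F,w-1].
\end{equation}
By \eqref{eq:holder} and \eqref{eq:bounds}, the first term on the right is $\LandauO(\tau^2)$ and the other two are $\LandauO(\tau^3)$. Moreover, $\mean[(F_{x_\xi}-P)w]=\LandauO(\tau^3)$ and $\mean[w]=1+\LandauO(\tau)$ by \eqref{eq:bounds}. Therefore
\begin{equation}\label{eq:master}
\mean_\post[F_{x_\xi}]=\mean[P]+\Cov[\Fre_{x_0}F,\ell]+\LandauO(\tau^3).
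\end{equation}
This is \eqref{eq:mean} for $F=R$ and, by the product rule, \eqref{eq:cor} for $F=R\otimes R$.

Subtracting a constant from $R$ affects neither \eqref{eq:cov} nor the validity of \eqref{eq:growth}, so for \eqref{eq:cov} we may assume $R_{x_0}=0$. Then \eqref{eq:cor} and \eqref{eq:mean} give
\[
\Cor_\post[R_{x_\xi}]=\Cor[\Fre_{x_0}R]+\LandauO(\tau^3),\qquad
\mean_\post[R_{x_\xi}]=\mean[\Fre_{x_0}R]+\LandauO(\tau^2).
\]
As $\mean[\Fre_{x_0}R]=\LandauO(\tau)$, subtracting the tensor square of the second equation from the first yields \eqref{eq:cov}.
\end{proof}

We also recover \cite[Corollary~3.3]{DE2025}. We call $\xi$ \emph{skewless} if $\mean[\xi\otimes\xi\otimes\xi]=0$ in the sense used in the proof given there, i.e., if $\mean[T[\xi,\xi,\xi]]=0$ for every bounded trilinear map $T$.

\begin{corollary}\label{cor:four}
If $\mean[\xi]=0$, then $\mean[\Fre_{x_0}R]=0$, and $\Cov$ may be replaced by $\Cor$ on the right-hand sides of \eqref{eq:main}. If in addition $\xi\in L^4_\pi(\Omega;X)$ is skewless, $Q\in C^3(X;\mathbb{R}^K)$, and $R\in C^4(X;Z)$, then the errors in \eqref{eq:main} are $\LandauO(\|\xi\|^4_{L^4_\pi(\Omega;X)})$.
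\end{corollary}

\begin{proof}
The first claim holds because bounded linear functions of $\xi$ have mean zero. For the second, let $\tau=\|\xi\|_{L^4_\pi(\Omega;X)}$, add $\frac16\Fre^3_{x_0}F$ to $P$, and set $q=\Fre_{x_0}^2\Theta/(2\Theta_{x_0})$. As for \eqref{eq:bounds}, we have $|w-1-\ell-q|\lesssim\|\xi\|^3$ and $\|(F_{x_\xi}-P)w\|\lesssim\|\xi\|^4$. The identity \eqref{eq:split} gains the term $\frac16\Cov[\Fre_{x_0}^3F,w-1]=\LandauO(\tau^4)$, and \eqref{eq:holder} yields
\[
\Cov[P,w]=\Cov[\Fre_{x_0}F,\ell]+\Cov[\Fre_{x_0}F,q]+\tfrac12\Cov[\Fre_{x_0}^2F,\ell]+\LandauO(\tau^4).
\]
Linear and cubic forms in $\xi$ have mean zero. Hence the last two covariances and $\mean[\Fre_{x_0}^3F]$ vanish, and $\mean[w]=1+\LandauO(\tau^2)$. Now \eqref{eq:price} gives \eqref{eq:master}, and thus \eqref{eq:mean} and \eqref{eq:cor}, with error $\LandauO(\tau^4)$. For \eqref{eq:cov} we again take $R_{x_0}=0$. Then $\mean_\post[R_{x_\xi}]=\LandauO(\tau^2)$, and its tensor square is $\LandauO(\tau^4)$.
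\end{proof}

\begin{remark}
For bounded $R$ the error bounds hold for every value of $\tau$. Indeed, all explicit terms in \eqref{eq:main} then have norm at most $C(1+\tau^2)$, and $1+\tau^2\lesssim\tau^3\lesssim\tau^4$ for $\tau\ge\tau_0$.
\end{remark}

\subsection{Comparison to the earlier proofs}
The argument differs from the earlier ones in three respects.
\begin{enumerate}
\item In \cite{DE2025}, the first, second, and third derivatives of $R\Theta/\mean[\Theta]$ consist of three, seven, and fourteen terms, most of which cancel or vanish in the mean. Here the cancellations reduce to the fact that a constant has zero covariance.
\item The proofs in \cite{DE2025,DJR2015} carry the second derivative of the likelihood through numerator and denominator. It does not occur in the proof of Theorem~\ref{th:main}, where the denominator enters only through $\mean[w]=1+\LandauO(\tau)$.
\item The proof in \cite{DE2025} computes the coefficients and does not estimate the remainder of the quotient separately. The remainder estimates in \cite{IBAK2011} and \cite{DJR2015} are made for centered priors on $\mathbb{R}^d$ which are compactly supported or Gaussian, respectively. Here the identities \eqref{eq:price} and \eqref{eq:split} are exact, and three moments of $\xi$ control all of their terms.
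\end{enumerate}

\section{Examples}\label{sec:examples}

\subsection{Two-point priors}
We show that \eqref{eq:growth} is necessary. Let $Q\in C^2(X;\mathbb{R}^K)$ and $R\in C^3(X;Z)$, and suppose that \eqref{eq:cor} holds for all $\xi$ taking at most two values. For such priors every integrability assumption is trivially satisfied. Fix $t\in(0,\tau_0]$ such that $R$ is bounded on the ball of radius $t$ around $x_0$. Given $h\in X$ with $\|h\|\ge t$, let $\xi=h$ with probability $p=(t/\|h\|)^3$ and $\xi=0$ otherwise.

Then $\tau=t$, so \eqref{eq:cor} gives $\|\Cor_\post[R_{x_\xi}]\|\le C$ with $C$ independent of $h$. Since $\Theta\le1$, the posterior probability of $x_0+h$ is at least $p\,\Theta(x_0+h)$. It follows that
\[
p\,\Theta(x_0+h)\|R(x_0+h)\|^2\le C+\|R_{x_0}\|^2,
\]
which implies \eqref{eq:growth}. Thus Theorem~\ref{th:main} covers every pair $(Q,R)$ of this regularity for which its conclusion is true.

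\subsection{Scaled priors}
One may instead fix $\tilde\xi\in L^3_\pi(\Omega;X)$, consider only $\xi=\alpha\tilde\xi$ with $\alpha\to0$, and let the constants depend on $\tilde\xi$. If $R_{x_\xi}$ is square integrable, our proof needs \eqref{eq:growth} only for the estimate
\begin{equation}\label{eq:tail}
\mean[(F_{x_\xi}-P)w]=\LandauO(\alpha^3),\qquad F\in\{R,R\otimes R\}.
\end{equation}
This condition is preserved when a constant is subtracted from $R$, because Taylor remainders are linear in $F$. By \eqref{eq:price} and \eqref{eq:split}, it is therefore equivalent to \eqref{eq:main} along the given family. It holds, for instance, if $\|R(x)\|\lesssim e^{c\|x\|}$ and $\mean[\|\tilde\xi\|^3e^{2c\|\tilde\xi\|}]<\infty$ for some $c>0$, since the argument of Lemma~\ref{lem:global} then gives $\|F_{x_\xi}-P\|\lesssim\|\xi\|^3e^{2c\|\xi\|}$.

Smoothness and square integrability alone do not suffice even in this setting. Let $X=Z=\mathbb{R}$, $x_0=0$, and $Q=0$, so that prior and posterior agree. For $n\ge2$ put $a_n=(n!)^2$ and $b_n=a_n/n$. Let $\tilde\xi=a_n$ with probability $a_n^{-4}$, and $\tilde\xi=0$ with the remaining probability. Then $\tilde\xi\in L^3_\pi(\Omega)$. Choose a smooth $R\ge0$ supported in $\bigcup_{n\ge2}[b_n-1,b_n+1]$ with $R(b_n)=a_n^4$.

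For each $\alpha>0$ we have $b_n+1<\alpha a_n<b_{n+1}-1$ for all large $n$, so the random variable $R(\alpha\tilde\xi)$ is bounded. Since $R$ vanishes near $0$, \eqref{eq:mean} would assert $\mean[R(\alpha\tilde\xi)]=\LandauO(\alpha^3)$. However, $\mean[R(\tilde\xi/n)]\ge1$ for all $n\ge2$.

\section{Conclusion}\label{sec:conclusion}
Up to an error of third order, a posterior mean is the prior mean of the Taylor polynomial plus the covariance of the linearized prediction with the linearized log-likelihood. We obtained this formula and its error bound directly from the covariance identity. The expansions of \cite{DE2025} for mean, correlation, and covariance follow by applying it to the prediction function and to its tensor square.

\begin{thebibliography}{9}

\bibitem{DE2025}
J.~D\"olz and D.~Ebert, \emph{Local sensitivity analysis for Bayesian inverse problems}, arXiv:2503.20526, 2025.

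\bibitem{DJR2015}
A.~Doucet, P.~E. Jacob, and S.~Rubenthaler, \emph{Derivative-free estimation of the score vector and observed information matrix with application to state-space models}, arXiv:1304.5768, version of July 2015.

\bibitem{Fra2025}
S.~A. Frank, \emph{The Price equation reveals a universal force--metric--bias law of algorithmic learning and natural selection}, Entropy, 27 (2025), 1129.

\bibitem{IBAK2011}
E.~L. Ionides, A.~Bhadra, Y.~Atchad\'e, and A.~King, \emph{Iterated filtering}, Ann. Statist., 39 (2011), pp.~1776--1802.

\bibitem{IPN1991}
Y.~Iwasa, A.~Pomiankowski, and S.~Nee, \emph{The evolution of costly mate preferences II. The ``handicap'' principle}, Evolution, 45 (1991), pp.~1431--1442.

\bibitem{Pri1970}
G.~R. Price, \emph{Selection and covariance}, Nature, 227 (1970), pp.~520--521.

\bibitem{Rob1966}
A.~Robertson, \emph{A mathematical model of the culling process in dairy cattle}, Animal Production, 8 (1966), pp.~95--108.

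\bibitem{Stu2010}
A.~M. Stuart, \emph{Inverse problems: a Bayesian perspective}, Acta Numer., 19 (2010), pp.~451--559.

\bibitem{Van2026}
V.~Vanchurin, \emph{Geometric framework for biological evolution}, arXiv:2603.15198, 2026.

\end{thebibliography}

\end{document}
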